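# The exact excess risk of polynomial-time estimators in robust estimation of a Gaussian mean

Claude

*Autonomous unpublished manuscript*

The excess risk of an estimator of a $p$-dimensional Gaussian mean is the amount by which its worst-case risk, on $n$ observations containing a fraction $\varepsilon$ of outliers, exceeds the outlier-free minimax risk $\sqrt{p/n}$. Minasyan (2020) introduced this quantity and gave conditions under which it tends to zero. We construct a polynomial-time estimator whose excess risk is at most $(\frac12+o(1))\,\varepsilon\max\{1,\sqrt{p/n}\}$ for arbitrary outliers independent of the inliers. For $p\ge n$ no estimator does better. For $p<n$ exhaustive search can do better, by the factor $\sqrt{p/n}$. We prove, however, that for polynomially growing $p$ and $\varepsilon\ge n^{-1/2+c}$, any polynomial-time improvement of the constant $1/2$ would detect a spike below the spectral threshold of the spiked Wishart model, which is conjectured to be impossible. For low-degree estimators we obtain the same constant unconditionally.

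**Keywords:** Robust estimation, Excess risk, Spiked covariance model, Statistical-computational gap.

**AMS subject classification:** 62F35, 62C20, 68Q17.

## 1 Introduction

The order of the error in robust estimation of a Gaussian mean is well understood. In the contamination model of Huber (1964) it is $\sqrt{p/n}+\varepsilon$ (Chen et al., 2018), and polynomial-time methods attain it up to logarithmic factors (Diakonikolas et al., 2017; Cheng et al., 2019; Dalalyan and Minasyan, 2022). When $\varepsilon$ is small compared with $\sqrt{p/n}$, such a rate leaves the cost of the outliers hidden in the constant. To measure this cost, Minasyan (2020) introduced the excess risk and asked how fast it vanishes. He proved that it tends to zero for group hard thresholding if $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}(1/\varepsilon)\to0$.

This paper answers the question for computationally tractable estimators, including the leading constant. The answer has a transition at $p=n$, below which tractable estimators fall behind unrestricted ones.

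The observations are vectors in $\mathbb R^p$ of the form

$$Y_i=\mu+\theta_i+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,I_p),\qquad i=1,\dots,n,\tag{1}$$

where at most $k=\varepsilon n$ of the deterministic vectors $\theta_i$ are nonzero. Put $\gamma=p/n$. The excess risk and the excess squared risk of an estimator $\hat\mu$ are

$$\mathcal E(\hat\mu)=\sup\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}-\sqrt\gamma,\qquad \Delta(\hat\mu)=\sup\mathbb E\|\hat\mu-\mu\|^2-\gamma,$$

with suprema over $\mu$ and the $\theta_i$. We also consider the wider model in which $k$ of the observations are arbitrary vectors, independent of the remaining ones. It contains (1), and it contains Huber's model conditioned on having at most $k$ outliers. We write $\mathcal E^+\ge\mathcal E$ and $\Delta^+\ge\Delta$ for the corresponding quantities. In both models,

$$\mathcal E=\sqrt{\gamma+\Delta}-\sqrt\gamma\le\frac{\Delta}{2\sqrt\gamma},\tag{2}$$

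and the two sides of the inequality are asymptotically equivalent when $\Delta=o(\gamma)$.

Let $p=O(n)$ grow polynomially, and let $\varepsilon\log(1/\varepsilon)=o(\sqrt\gamma)$. Up to the logarithm, this is the range in which the contamination term of the minimax rate is negligible. Our main result is that the smallest excess risk attainable in polynomial time is, in both models,

$$(1+o(1))\ \frac\varepsilon2\,\max\Big\{1,\sqrt{\frac pn}\Big\}.\tag{3}$$

The upper bound (Theorem 1) is unconditional, and so is the lower bound for $p\ge n$. For $p<n$ the lower bound (Theorem 2) requires $\varepsilon\ge n^{-1/2+c}$ and the conjectured hardness of the spiked Wishart model below its spectral threshold. Theorem 3 gives the same constant unconditionally for low-degree estimators. Theorem 4 gives the same order, up to a logarithm, under the bipartite planted clique conjecture.

For comparison, exhaustive search attains $\frac\varepsilon2\sqrt{p/n}$ when $\varepsilon\log(1/\varepsilon)=o(\gamma)$. With $p=n^{3/4}$ and $\varepsilon=n^{-1/3}$, for instance, it attains $\frac12n^{-11/24}$, whereas (3) equals $\frac12n^{-1/3}$. For fixed $p/n<1$ and small fixed $\varepsilon$ the gap affects the risk itself: under the same conjecture, no polynomial-time estimator is asymptotically minimax (Corollary 1).

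Formula (3) reflects a choice made by the adversary. An outlier that can be recognized is a lost observation, and it adds $p/n^2$ to the squared risk. An outlier can instead join a cluster that stays just below the spectral threshold of Baik et al. (2005), and it then adds $\sqrt{np}/n^2$. Theorem 1 shows that no configuration of outliers does more harm than the worse of these two.

The closest earlier results concern orders of magnitude. Dalalyan and Minasyan (2022) obtain in polynomial time an excess risk $O(\varepsilon^{1/2}\gamma^{1/4}+\varepsilon\log^{1/2}(1/\varepsilon))$. Their outliers may depend on the inliers, a case that we do not treat. Chen et al. (2026) give low-degree evidence that the uncontaminated sample mean cannot be recovered in polynomial time with error $o(\varepsilon^{1/2}\gamma^{1/4})$. Their hard instance, a small shifted cluster, is also ours. It appears as well in robust testing (Canonne et al., 2023) and in robust sparse estimation (Brennan and Bresler, 2020). The new elements here are the exact value (3) with its transition, an estimator attaining it for arbitrary outliers, and a reduction that loses no constant factor.

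Throughout, $n\to\infty$, $\log^2n\le p\le\gamma_0n$ and $1\le k\le n/4$. The constants $c,C$ may depend on $\gamma_0$. We write

$$m=n-k,\qquad N=\sqrt{np},\qquad \ell=k\log(1/\varepsilon),\qquad \Lambda=(\sqrt n+\sqrt p)^2,\qquad \nu=p+N,$$

and note that $\ell\ge\log n$. Matrix norms are operator norms, and "w.h.p." means with probability $1-O(n^{-10})$, uniformly over the outliers. Algorithms may be randomized, compute with real numbers, and are given the parameters of the problem.

## 2 Spectral Edge Thresholding

Our estimator keeps as much of the sample as possible while holding the scatter matrix near $\Lambda$, the edge of the spectrum for clean data. The weights are computed from the slightly perturbed sample

$$X_i=\frac{Y_i+\sigma G_i}{\sqrt{1+\sigma^2}},\qquad G_i\overset{\rm iid}\sim\mathcal N(0,I_p).\tag{4}$$

The perturbation makes the weights nearly independent of the mean of the inliers. Set $\sigma=\varepsilon^{1/4}$, $\alpha=(k/N+1/p)^{1/2}$ and $\eta=\alpha^{1/4}$. The estimator has three steps.

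*Pilot.* We run the standard filter (Diakonikolas et al., 2017; Steinhardt et al., 2018), starting from $u_i=1$. Let $\bar X_u$ be the $u$-weighted mean, and let $(\lambda,v)$ be the top eigenpair of $\sum_iu_i(X_i-\bar X_u)(X_i-\bar X_u)^\top$. While $\lambda>8\Lambda$, put $\tau_i=\langle X_i-\bar X_u,v\rangle^2$ and multiply each $u_i$ by $1-\tau_i/\max_{j:u_j>0}\tau_j$. There are at most $n$ rounds. Let $\hat c$ be the final $\bar X_u$, or the sample mean if all weights vanish, and put $V_i=X_i-\hat c$.

*Weights.* Find a feasible point $w$ whose value is within $\eta k$ of the optimum of

$$\max_{w\in[0,1]^n}\ \sum_iw_i\quad\text{subject to}\quad w_i=0\ \text{ if }\|V_i\|>7\sqrt p,\qquad \Big\|\sum_iw_iV_iV_i^\top\Big\|\le\Lambda+\eta N.\tag{5}$$

*Average.* Write $|w|=\sum_iw_i$. Let $\hat\mu_w=\sum_iw_iY_i/|w|$ if $|w|\ge n-2k$, and let $\hat\mu_w$ be the coordinatewise median otherwise.

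We denote the result by $\hat\mu_{\rm SET}$. The first constraint in (5) is a group hard thresholding. The program is a packing semidefinite program, of the type used by Cheng et al. (2019). In the unthresholded coordinates its feasible set contains a cube of side $1/(49p)$, so $w$ can be computed in polynomial time as a function of the $V_i$.

**Theorem 1.** *If $\varepsilon\log(1/\varepsilon)=o(\sqrt\gamma)$, then*

$$\Delta^+(\hat\mu_{\rm SET})\le(1+o(1))\,\varepsilon\max\{\sqrt\gamma,\gamma\},\qquad \mathcal E^+(\hat\mu_{\rm SET})\le(1+o(1))\,\frac\varepsilon2\max\{1,\sqrt\gamma\}.$$

We prepare the proof with some notation and two lemmas. By equivariance we take $\mu=0$. We condition on the outliers, so that $Y_i=z_i$ is deterministic on a set $\mathcal O$ of exactly $k$ indices and $Y_i=\xi_i$ on its complement $\mathcal I$. Let $\bar\xi$ and $\bar X_{\mathcal I}$ be the averages over $\mathcal I$, and put

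$$Z_i=X_i-\bar X_{\mathcal I},\qquad S=\sum_{i\in\mathcal I}Z_iZ_i^\top,\qquad H_w=\sum_{i\in\mathcal O}w_iZ_iZ_i^\top,$$

$$b=\sum_{i\in\mathcal O}w_i,\qquad W=\sum_{i\in\mathcal O}w_iz_i-\sum_{i\in\mathcal I}(1-w_i)(\xi_i-\bar\xi).$$

The vectors $X_i$, $i\in\mathcal I$, are independent standard Gaussians. Hence $(Z_i)_{i\in\mathcal I}$ is independent of $(Z_i)_{i\in\mathcal O}$, and $S=\Gamma\Gamma^\top$ for a standard Gaussian $p\times(m-1)$ matrix $\Gamma$.

For any $\sigma\in(0,1]$, Gaussian concentration gives w.h.p.

$$\max_{\mathcal I}\|\xi_i\|\vee\max_{\mathcal I}\|Z_i\|\vee\max_{i\le n}\|G_i\|\le6\sqrt p,\qquad\|\bar X_{\mathcal I}\|\le C,\qquad\big\|[G_i]_{i\in\mathcal O}\big\|\le\sqrt k+6\sqrt p.\tag{6}$$

Since $z_i=\sqrt{1+\sigma^2}\,(Z_i+\bar X_{\mathcal I})-\sigma G_i$, these bounds imply

$$\Big\|\sum_{\mathcal O}w_iz_i\Big\|\le(1+\sigma)\Big\|\sum_{\mathcal O}w_iZ_i\Big\|+C\sqrt b\,(\sqrt k+\sigma\sqrt p).\tag{7}$$

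There are at most $e^{4\ell}$ subsets of size at most $2k$. So w.h.p., for all $u\in[0,1]^{\mathcal I}$ with $|u|\le2k$,

$$\Big\|\sum_{\mathcal I}u_i(\xi_i-\bar\xi)\Big\|\le|u|^{1/2}(\sqrt p+6\sqrt\ell).\tag{8}$$

For indicator vectors this is a union bound. A general $u$ is a convex combination of such indicators, and Jensen's inequality applies.

The first lemma expands the risk of a weighted mean to second order.

**Lemma 1.** *Let $\sigma\in(0,1]$. Let $w\in[0,1]^n$ be a function of the differences $X_i-X_j$ such that $\|X_i-X_j\|\le14\sqrt p$ whenever $w_iw_j>0$. If $|w|\ge n-2k$ on an event $\Omega$ that holds w.h.p., then*

$$n^2\big(\mathbb E\|\hat\mu_w\|^2-\gamma\big)\le\mathbb E\Big[\mathbb 1_\Omega\Big\{\frac{\|W\|^2}{(1-2\varepsilon)^2}+(k-2b)p\Big\}\Big]+\frac{Ck\sqrt{p\ell}}\sigma.$$

*Proof.* We may assume that (6) holds on $\Omega$, because shrinking $\Omega$ in this way increases the right side by at most $O(kpn^{-10})$.

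Whenever $|w|\ge n-2k$, some inlier has positive weight. Every $Y_i$ of positive weight then has norm at most $20\sqrt p+\max_{\mathcal I}\|\xi_j\|+2\max_j\|G_j\|$, which is at most $38\sqrt p$ on $\Omega$. The squared norm of the coordinatewise median is at most $\sum_{\mathcal I}\|\xi_j\|^2$. Thus $\mathbb E\|\hat\mu_w\|^4\le Cn^4$, and $\Omega^c$ contributes $O(n^{-3})$ to the squared risk.

On $\Omega$ we have $|w|\hat\mu_w=(|w|-b)\bar\xi+W$. Therefore

$$\|\hat\mu_w\|^2\le\Big(1-\frac{2b}n+\varepsilon^2\Big)\|\bar\xi\|^2+\frac{\|W\|^2}{(n-2k)^2}+2a\langle\bar\xi,W\rangle,\tag{9}$$

where $a=(|w|-b)|w|^{-2}\,\mathbb 1(|w|\ge n-2k)\in[0,2/n]$.

For the first term we use $b\|\bar\xi\|^2\ge bp/n-k\big|\|\bar\xi\|^2-p/m\big|$ and $\operatorname{Var}\|\bar\xi\|^2=2p/m^2$. Its expectation on $\Omega$ is therefore at most

$$\gamma+n^{-2}\big(kp-2p\,\mathbb E[b\mathbb 1_\Omega]+Ck\sqrt{kp}\big).$$

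It remains to bound the cross term. Define $W'$ like $W$, with $z_i$ replaced by zero when $\|z_i\|>38\sqrt p$. Then $W'=W$ on $\Omega$, and Hölder's inequality gives

$$\mathbb E[\mathbb 1_\Omega a\langle\bar\xi,W\rangle]=\mathbb E[a\langle\bar\xi,W'\rangle]+O(n^{-4}).$$

Let $\zeta=\bar\xi+\sigma\bar G_{\mathcal I}-\sigma\bar G_{\mathcal O}$. Let $\mathcal G$ be generated by $\zeta$ and the centered vectors $(\xi_i-\bar\xi)_{\mathcal I}$, $(G_i-\bar G_{\mathcal I})_{\mathcal I}$ and $(G_i-\bar G_{\mathcal O})_{\mathcal O}$. All differences $X_i-X_j$ are $\mathcal G$-measurable, and hence so is $aW'$.

The vector $h=\mathbb E[\bar\xi\mid\mathcal G]=\mathbb E[\bar\xi\mid\zeta]$ is independent of the centered vectors. Its law is $\mathcal N(0,s^2I_p)$ with

$$s^2=\frac{m^{-2}}{(1+\sigma^2)/m+\sigma^2/k}\le\frac k{m^2\sigma^2}.$$

Put $g_i=\langle h/\|h\|,\xi_i-\bar\xi\rangle$ and $t=\sqrt{2\log(1/\varepsilon)}$. Given $h$, each $g_i$ is centered Gaussian with variance at most one, so $\mathbb E[(|g_i|-t)_+\mid h]\le\varepsilon$. When $a\ne0$ we have $\sum_{\mathcal I}(1-w_i)|g_i|\le2kt+\sum_{\mathcal I}(|g_i|-t)_+$. It follows that

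$$\mathbb E[a\langle\bar\xi,W'\rangle]=\mathbb E[a\langle h,W'\rangle]\le\frac2n\,s\sqrt p\,(38k+2kt+k)\le\frac{Ck\sqrt{p\ell}}{n^2\sigma}.\qquad\square$$

The second lemma says that $\nu$ is the largest spike that can be hidden under the edge $\Lambda$. This holds uniformly over the directions in a subspace of dimension $o(p)$, even if some inliers are removed.

**Lemma 2.** *Assume $\ell=o(N)$. Let $P$ be the orthogonal projection onto a fixed subspace $U$ of dimension $q$, where $\log n\le q=o(p)$, and fix $\delta\in(0,1)$. The following hold w.h.p.*

*(a) $\|S+\nu P\|\le\Lambda+CN\sqrt{q/p}$.*

*(b) For every unit vector $e\in U$ and every $w\in[0,1]^{\mathcal I}$ with $\sum_{\mathcal I}(1-w_i)\le2k$,*

$$\Big\|\sum_{\mathcal I}w_iZ_iZ_i^\top+(\nu+\delta N)ee^\top\Big\|\ge\Lambda+\delta^2N/8.$$

*Proof.* (a) We adapt the usual comparison argument for Gaussian matrices (Davidson and Szarek, 2001). The quantity $\|S+\nu P\|^{1/2}$ is the supremum of $y^\top\Gamma x+\sqrt\nu\,\langle Py,\tilde x\rangle$ over unit vectors $y$ and $(x,\tilde x)$.

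Compare $y^\top\Gamma x$ with $\|x\|\langle g,y\rangle+\langle g',x\rangle$, where $g\in\mathbb R^p$ and $g'\in\mathbb R^{m-1}$ are independent standard Gaussian vectors. The variance of an increment of the second process exceeds that of the first by

$$(\|x_1\|-\|x_2\|)^2+2\big(\|x_1\|\|x_2\|-\langle x_1,x_2\rangle\big)\big(1-\langle y_1,y_2\rangle\big)\ge0.$$

With $r=\|(I-P)y\|$ we have $|\langle g,y\rangle|\le r\|g\|+\|Pg\|$. The Sudakov–Fernique inequality thus gives

$$\begin{aligned}\mathbb E\|S+\nu P\|^{1/2}&\le\mathbb E\max_{0\le r\le1}\big\{(\|g'\|+r\|g\|+\|Pg\|)^2+\nu(1-r^2)\big\}^{1/2}\\&\le\max_{0\le r\le1}\big\{(\sqrt n+r\sqrt p)^2+\nu(1-r^2)\big\}^{1/2}+2+\sqrt q.\end{aligned}$$

The last expression in braces equals $\Lambda-N(1-r)^2$. By Gaussian concentration, $\|S+\nu P\|^{1/2}\le\sqrt\Lambda+8\sqrt q$ w.h.p., which proves (a).

(b) Fix $e$ and put $S_e=S+(\nu+\delta N)ee^\top$. We bidiagonalize $\Gamma$ starting from $e$ (Silverstein, 1985; see Bloemendal and Virág, 2013, for spiked matrices). In suitable orthonormal bases, the first basis vector of $\mathbb R^p$ being $e$, the matrix $\Gamma$ is lower bidiagonal with $\Gamma_{jj}\sim\chi_{m-j}$ and $\Gamma_{j+1,j}\sim\chi_{p-j}$. Since $k+\sqrt n=o(N)$, for fixed $J$ the leading $J\times J$ block of $S_e$ is

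$$(n+p)I_J+N\big(A_J+(1+\delta)e_1e_1^\top\big)+o_{\mathbb P}(N),$$

where $A_J$ is the adjacency matrix of the path on $J$ vertices.

For $J=\infty$, the vector $((1+\delta)^{-j})_{j\ge1}$ is an eigenvector of $A_J+(1+\delta)e_1e_1^\top$ with eigenvalue $2+\delta^2/(1+\delta)$. Taking $J$ large, we get $\mathbb P(\|S_e\|\ge\Lambda+\delta^2N/2)\to1$. Now $\|S_e\|^{1/2}$ is a 1-Lipschitz function of $\Gamma$. Concentration around its median yields, for large $n$,

$$\mathbb P\big(\|S_e\|<\Lambda+\delta^2N/4\big)\le \exp(-c\delta^4p).$$

Take a net of the unit sphere of $U$ with a constant mesh $\rho$ such that $2\rho(\nu+N)\le\delta^2N/16$. It has at most $(3/\rho)^q=\exp(o(p))$ points. So w.h.p. $\|S_e\|\ge\Lambda+\delta^2N/4$ for all $e$ in the net.

Let $y_e$ be a top unit eigenvector of $S_e$, chosen as a function of $S$. The law of $[Z_i]_{i\in\mathcal I}$ is invariant under right multiplication by orthogonal matrices that fix the all-ones vector $\mathbf 1$, and these leave $S$ unchanged. Given $S$, the vector $(\langle Z_i,y_e\rangle)_{i\in\mathcal I}$ is therefore uniform on a sphere in $\mathbf 1^\perp$. Its radius is at most $\|S\|^{1/2}$, which is at most $C\sqrt n$ by (a).

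Apply concentration on the sphere, with a union bound over the net and over the sets $F\subset\mathcal I$ of size $2k$. We obtain w.h.p.

$$\max_{e,F}\ \sum_{i\in F}\langle Z_i,y_e\rangle^2\le C_\delta(q+\ell)=o(N).$$

The same bound holds for $\sum_{\mathcal I}(1-w_i)\langle Z_i,y_e\rangle^2$. Evaluating the quadratic form at $y_e$ gives the lower bound $\Lambda+\delta^2N/4-o(N)$ on the net. Passing to an arbitrary $e$ costs at most $\delta^2N/16$. $\square$

*Proof of Theorem 1.* The assumption reads $\ell=o(N)$, so $\varepsilon$, $\alpha$ and $\eta$ tend to zero. Fix $\delta\in(0,1)$.

Let $H$ be the sum of $Z_iZ_i^\top$ over those $i\in\mathcal O$ with $\|Z_i\|\le8\sqrt p$. Let $U$ be spanned by its top $q=\lceil\alpha p\rceil$ eigenvectors; note that $q\ge\sqrt p\ge\log n$. As $\operatorname{tr}H\le64kp$ and $k\le\alpha^2N$,

$$\|(I-P)H(I-P)\|\le64kp/q\le64\alpha N.\tag{10}$$

The subspace $U$ is independent of $(Z_i)_{i\in\mathcal I}$, so Lemma 2 applies conditionally on it. We work for large $n$ on the event $\Omega$ where (6), (8) and both parts of Lemma 2 hold. In particular $\|S\|\le2\Lambda$.

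*Step 1: centering.* We recall why the filter works. Suppose that $\sum_{\mathcal I}(1-u_i)\le\sum_{\mathcal O}(1-u_i)$, as is true initially, and put $d=\bar X_{\mathcal I}-\bar X_u$. The identity

$$\Big(\sum_{\mathcal I}u_i\Big)d=\sum_{\mathcal I}(1-u_i)Z_i-\sum_{\mathcal O}u_i(X_i-\bar X_u)$$

gives $(n-2k)\|d\|\le\sqrt{2k\Lambda}+\sqrt{k\lambda}$. If $\lambda>8\Lambda$, then $\sum_{\mathcal I}u_i\tau_i\le2\Lambda+n\|d\|^2\le\lambda/2$, while $\sum_iu_i\tau_i=\lambda$. So the update preserves our supposition. At termination, $d=\bar X_{\mathcal I}-\hat c$ satisfies $\|d\|^2\le C\varepsilon$.

Since $V_i=Z_i+d$, no inlier is thresholded in (5). Every feasible $w$ satisfies $H_w\preceq H$ and $\|H_w\|\le Cn$.

Consider any $w\in[0,1]^n$ with $\|H_w\|\le Cn$ and $\sum_{\mathcal I}(1-w_i)\le2k$. The vector $\sum_iw_iZ_i=\sum_{\mathcal O}w_iZ_i-\sum_{\mathcal I}(1-w_i)Z_i$ has norm at most $C\sqrt{kn}$ by the Cauchy–Schwarz inequality. Hence

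$$\Big\|\sum_iw_iV_iV_i^\top-\sum_iw_iZ_iZ_i^\top\Big\|\le C\sqrt{kn}\,\|d\|+n\|d\|^2\le Ck\le C\alpha^2N.\tag{11}$$

By Lemma 2(a), (11) and $\sqrt\alpha=o(\eta)$, the indicator of $\mathcal I$ is feasible. From now on $w$ denotes the computed solution. It satisfies $|w|\ge m-\eta k\ge n-2k$, and so $\sum_{\mathcal I}(1-w_i)\le2k$.

*Step 2: the retained outliers are subcritical.* We claim that $\|PH_wP\|\le\nu+\delta N$. Suppose not, and let $e\in U$ be a top unit eigenvector of $PH_wP$. Put

$$x=\sqrt{\nu+\delta N}\ \frac{H_we}{e^\top H_we}.$$

Then $xx^\top\preceq H_w$ and $Px=\sqrt{\nu+\delta N}\,e$. By (10), $\|(I-P)x\|^2\le64\alpha N$. Thus $xx^\top$ differs from $(\nu+\delta N)ee^\top$ by $o(N)$ in norm. Lemma 2(b) and (11) now give $\|\sum_iw_iV_iV_i^\top\|\ge\Lambda+\delta^2N/8-o(N)$, which contradicts feasibility.

The claim, (10) and the positivity of $H_w$ imply

$$H_w\preceq(\nu+\delta N)P+C\sqrt\alpha\,N I_p.\tag{12}$$

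*Step 3: almost no inlier is lost.* Let $w'_i=1$ on $\mathcal I$ and $w'_i=w_i/(1+\delta)$ on $\mathcal O$. By (12), $H_{w'}\preceq\nu P+C\sqrt\alpha NI_p$. Lemma 2(a) and (11) show that $w'$ is feasible. Hence $|w|\ge|w'|-\eta k$, which gives

$$\sum_{\mathcal I}(1-w_i)\le(\delta+\eta)k.\tag{13}$$

*Step 4: the risk.* By the Cauchy–Schwarz inequality and (12),

$$\Big\|\sum_{\mathcal O}w_iZ_i\Big\|^2\le b\|H_w\|\le b(\nu+2\delta N).$$

The additive term in (7) is $o(\sqrt{kN})$. By (8) and (13), the inlier part of $W$ has norm at most $C\sqrt{\delta kN}$. Therefore $(1-2\varepsilon)^{-2}\|W\|^2\le b\nu+C\sqrt\delta\,kN$ on $\Omega$. Moreover,

$$b\nu+(k-2b)p=bN+(k-b)p\le k\max\{N,p\}.$$

Finally, $\sqrt{p\ell}/\sigma=N\varepsilon^{1/4}\log^{1/2}(1/\varepsilon)=o(N)$. Lemma 1 yields, for large $n$,

$$n^2\Delta^+(\hat\mu_{\rm SET})\le k\max\{N,p\}+C\sqrt\delta\,kN.$$

As $\delta$ is arbitrary, the first bound follows. The second follows from (2). $\square$

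## 3 Exhaustive Search

To measure the cost of tractability we need the unrestricted benchmark. The estimator below examines all small subset sums, an idea taken from the greedy subset selection of Collier and Dalalyan (2019).

**Proposition 1.** *Every estimator satisfies $\Delta(\hat\mu)\ge\varepsilon\gamma$. If $\varepsilon\log(1/\varepsilon)=o(\gamma)$, some estimator satisfies $\Delta^+(\hat\mu)\le(1+o(1))\varepsilon\gamma$.*

*Proof.* If $\theta_i=-\mu$ on a fixed set of $k$ indices, those observations carry no information. The worst-case squared risk is then at least $p/m\ge\gamma+\varepsilon\gamma$.

Now let $\ell=o(p)$. Use (4) with $\sigma=(\ell/p)^{1/4}$, and put $\rho=\sqrt p+6\sqrt\ell$. Call a set $A$ of size $m$ regular if

$$\Big\|\sum_{i\in J}(X_i-\bar X_A)\Big\|\le\sqrt{|J|}\,\rho\qquad\text{for all }J\subset A\text{ with }|J|\le k.$$

Let $w$ be the indicator of the first regular set $A$ in a fixed order, or $w=0$ if there is none. By (8), applied to the $X_i$, the set $\mathcal I$ is regular w.h.p. Taking $J$ to be a singleton verifies the diameter condition of Lemma 1.

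The sets $B=A\setminus\mathcal I$ and $F=\mathcal I\setminus A$ both have size $b\le k$. Regularity puts both $\bar X_A$ and $\bar X_{\mathcal I}$ within $\sqrt b\rho/(m-b)$ of $\bar X_{A\cap\mathcal I}$. Hence $\|\sum_BZ_i\|\le(1+4\varepsilon)\sqrt b\,\rho$, and (7) gives $\|\sum_Bz_i\|^2\le(1+o(1))bp$.

For each fixed $A$, the vector $W=\sum_Bz_i-\sum_F(\xi_i-\bar\xi)$ is Gaussian with covariance at most $bI_p$. A union bound over $A$ gives w.h.p.

$$\|W\|\le\Big(\Big\|\sum_Bz_i\Big\|^2+bp\Big)^{1/2}+6\sqrt{b\ell}\le(1+o(1))\sqrt{2bp}.$$

Since $\sqrt{p\ell}/\sigma=o(p)$, Lemma 1 yields $n^2\Delta^+(\hat\mu_w)\le(1+o(1))kp$. $\square$

In particular, for $p\ge n$ the estimator $\hat\mu_{\rm SET}$ has asymptotically the smallest excess risk among all estimators.

## 4 Computational Lower Bounds

All lower bounds are proved in model (1), so they also hold in the wider model. Let $\bar\theta$ and $\bar Y$ be averages over all $n$ indices, and let $Y$ be the $p\times n$ data matrix.

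A translation-equivariant estimator has the form $\bar Y-T$, where $T$ depends only on the residuals $Y_i-\bar Y$. Since these are independent of $\bar Y$, its squared risk is exactly $\gamma+\mathbb E\|T-\bar\theta\|^2$. The classical wide-prior argument extends this to all estimators at no computational cost.

**Lemma 3.** *For every estimator $\hat\mu$ there is a randomized statistic $T$, computed with one call to $\hat\mu$, such that $\mathbb E\|T-\bar\theta\|^2\le(1+n^{-2})\Delta(\hat\mu)$ throughout model (1).*

*Proof.* Draw $g\sim\mathcal N(0,n^2I_p)$, and put $Y_i^\circ=Y_i-\bar Y+g$ and $T=(1-n^{-3})g-\hat\mu(Y^\circ)$.

The sample $Y^\circ$ has the law of model (1) with the same $\theta_i$ and a random mean $\mu\sim\mathcal N(-\bar\theta,(n^2-n^{-1})I_p)$. In that model, the posterior of $\mu$ has mean $(1-n^{-3})g-\bar\theta$ and covariance $(1-n^{-3})I_p/n$. Therefore

$$\gamma+\Delta(\hat\mu)\ge(1-n^{-3})\gamma+\mathbb E\|T-\bar\theta\|^2.$$

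It remains to note that $\gamma/n\le\Delta(\hat\mu)$ by Proposition 1. $\square$

Let $\mathbb P_0$ be the law of a standard Gaussian $p\times n$ matrix. For $\lambda>0$ and $\pi\in(0,1/2]$, put $\beta=\lambda\sqrt\gamma$ and let $\mathbb P_1$ be the law of

$$Y_i=\sqrt\beta\,u_iv+\xi_i,\qquad u_i=\frac{b_i-\pi}{\sqrt{\pi(1-\pi)}},\qquad b_i\overset{\rm iid}\sim{\rm Bernoulli}(\pi),\qquad v\sim\mathcal N(0,I_p/p).\tag{14}$$

Given $u$, the rows of $Y$ are independent with law $\mathcal N(0,I_n+\beta uu^\top/p)$. This is the spiked Wishart model, and its spectral threshold is $\lambda=1$. Given $(u,v)$, it is also of the form (1), with $\theta_i=\sqrt{\beta/(\pi(1-\pi))}\,b_iv$.

**Hypothesis 1.** *Fix $\lambda<1$ and $c>0$. Along any sequence with $n^c\le p=O(n)$ and $\pi\ge n^{c-1/2}$, no polynomial-time test distinguishes $\mathbb P_0$ from $\mathbb P_1$ with both error probabilities tending to zero.*

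For fixed $\pi$ and $p/n$ tending to a positive limit, this is the conjecture of Bandeira et al. (2020) with a centered Bernoulli prior. Ding et al. (2024) study the corresponding threshold for sparse priors. If hardness is assumed only along full sequences, rather than along subsequences, the lower limits below become upper limits.

The restriction on $\pi$ is needed. When $\pi$ is well below $n^{-1/2}$, the outliers in (14) can be recognized by their norms. We do not determine the polynomial-time excess risk in that range for $p<n$.

**Theorem 2.** *Assume Hypothesis 1, $p\ge n^c$ and $\varepsilon\ge n^{c-1/2}$. Every polynomial-time estimator satisfies*

$$\liminf_{n\to\infty}\ \frac{\Delta(\hat\mu)}{\varepsilon\sqrt\gamma}\ge1.$$

*Proof.* Otherwise there is $a\in(0,1)$ such that, along a subsequence, the statistic of Lemma 3 satisfies $\mathbb E\|T-\bar\theta\|^2\le a^6\varepsilon\sqrt\gamma$. We construct a test for $\lambda=a$ and $\pi=(a+o(1))\varepsilon$. If $\varepsilon$ has a positive limit, $\pi$ can be taken constant.

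Let $J=\lceil p^{1/4}\rceil$. Draw independent standard Gaussian matrices $G,G^{(1)},\dots,G^{(J)}$, and form

$$Y'=\sqrt a\,Y+\sqrt{1-a}\,G,\qquad Y''=\sqrt{1-a}\,Y-\sqrt a\,G,\qquad Y^{(j)}=\sqrt a\,Y'+\sqrt{1-a}\,G^{(j)}.$$

The noise matrices in $Y'$ and $Y''$ are independent and standard Gaussian. Let $e_j$ be the unit vector in the direction of $T(Y^{(j)})$, or a fixed unit vector if this statistic vanishes. Each call to $T$ uses fresh randomness. We reject $\mathbb P_0$ if, for some $j$,

$$Q_j:=\sum_{i=1}^n\langle Y_i'',e_j\rangle^2-n>\sqrt n\,p^{1/4}.$$

Under $\mathbb P_0$ each $Q_j+n$ is $\chi^2_n$. By Chebyshev's inequality, the probability of rejection is at most $2J/\sqrt p\to0$.

Under $\mathbb P_1$, with probability tending to one,

$$\sum_ib_i=(1+o(1))\pi n\le k,\qquad \|u\|^2=(1+o(1))n,\qquad \|v\|=1+o(1).$$

Condition on such a pair $(u,v)$. Each $Y^{(j)}$ follows model (1), with the signal of (14) multiplied by $a$. Its average shift satisfies

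$$\|\bar\theta\|^2\ge(1-o(1))a^2\beta\pi\ge a^5\varepsilon\sqrt\gamma,$$

and so $\mathbb E\|T-\bar\theta\|^2\le a\|\bar\theta\|^2$.

Let $\kappa_j=\langle e_j,v\rangle^2/\|v\|^2$. Since $\bar\theta$ is parallel to $v$, we have $\|T-\bar\theta\|^2\ge(1-\kappa_j)\|\bar\theta\|^2$. Thus $\mathbb E\kappa_j\ge1-a$, and $\mathbb P(\kappa_j\ge c_0)\ge c_0$ for $c_0=(1-a)/2$.

We must show that some $j$ succeeds with probability tending to one, although the $Y^{(j)}$ are strongly dependent. Let $\varphi\in[0,1]$ be the conditional probability of $\{\kappa_j\ge c_0\}$ given the noise in $Y^{(j)}$. Let $f$ be its conditional probability given the noise in $Y'$. Then $f=U_{\sqrt a}\,\varphi$, where $U_\rho$ is the Ornstein–Uhlenbeck operator with correlation $\rho$.

The reverse hypercontractive inequality of Borell (1982) states that $\|U_\rho\varphi\|_{r'}\ge\|\varphi\|_r$ for $\varphi\ge0$, $r'<r<1$ and $\rho^2\le(1-r)/(1-r')$. With $r=(1-a)/(1+a)$ and $r'=-r$, it gives $\mathbb Ef^{-r}\le1/\mathbb E\varphi^r\le1/c_0$. The trials are independent given $Y'$, and $(1-f)^J\le\min\{1,(Jf)^{-1}\}\le(Jf)^{-r}$. Hence

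$$\mathbb P\big(\max_j\kappa_j<c_0\big)=\mathbb E(1-f)^J\le J^{-r}/c_0\to0.$$

Consider the first $j$ with $\kappa_j\ge c_0$. Given $e_1,\dots,e_J$, the variable $Q_j+n$ is noncentral $\chi_n^2$ with noncentrality

$$\omega=(1-a)\beta\|u\|^2\langle v,e_j\rangle^2\ge c_a\sqrt{np}.$$

So $Q_j$ has mean $\omega$ and variance $2n+4\omega$, and it exceeds $\sqrt n\,p^{1/4}$ with probability tending to one. This contradicts Hypothesis 1. $\square$

**Corollary 1.** *Under Hypothesis 1, the following hold in both contamination models.*

*(i) If $p\ge n^c$, $\varepsilon\ge n^{c-1/2}$ and $\varepsilon\log(1/\varepsilon)=o(\sqrt\gamma)$, then the smallest excess risk attainable in polynomial time is given by (3), and $\hat\mu_{\rm SET}$ attains it.*

*(ii) Let $p/n\to\gamma_*\in(0,1)$ and $k/n\to\varepsilon_*>0$, with $\varepsilon_*$ small enough in terms of $\gamma_*$. For every polynomial-time estimator, the ratio of its worst-case risk to the minimax risk has lower limit strictly larger than one. This part uses Hypothesis 1 only for fixed $\pi$.*

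*Proof.* Part (i) combines Theorems 1 and 2, the bound $\Delta\ge\varepsilon\gamma$, and (2).

For (ii), choose $\delta>0$ with $(1+\delta)\gamma_*<\sqrt{\gamma_*}$. Proposition 1 holds along every sequence with $\ell=o(p)$. So there is $\delta'>0$ such that the minimax value of $\Delta^+$ is at most $(1+\delta)\varepsilon\gamma$ whenever $n\ge1/\delta'$ and $\ell\le\delta'p$. For small $\varepsilon_*$, the squared minimax risk thus has upper limit at most $\gamma_*+(1+\delta)\varepsilon_*\gamma_*$. By Theorem 2, the squared risk of a polynomial-time estimator has lower limit at least $\gamma_*+\varepsilon_*\sqrt{\gamma_*}$. $\square$

The next result uses no hypothesis. Its first part extends the low-degree bound of Bandeira et al. (2020) to the whole range of Hypothesis 1. Its second part concerns estimation directly.

**Theorem 3.** *Fix $\lambda<1$ and let $1\le D=o(\min\{p,n\pi^2\})$. Every real polynomial $f(Y)$ of degree at most $D$ satisfies $(\mathbb E_1f)^2\le C_\lambda\mathbb E_0f^2$ for large $n$. Every $\mathbb R^p$-valued polynomial $T(Y)$ of degree at most $D$ satisfies*

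$$\max\big\{\mathbb E_0\|T\|^2,\ \mathbb E_1\|T-\bar\theta\|^2\big\}\ge(\lambda-o(1))\,\pi\sqrt\gamma.$$

Take $\lambda$ and $\pi/\varepsilon$ close to one. An equivariant estimator $\bar Y-T$ of degree $D$ then has excess squared risk at least $(1-o(1))\varepsilon\sqrt\gamma$, either on clean data or on average under (14).

*Proof.* Let $M=\sqrt\beta\,vu^\top$. The orthonormal Hermite polynomials satisfy $\mathbb E[h_\iota(Y)\mid M]=M^\iota/\sqrt{\iota!}$ for each multi-index $\iota$. Expanding $f$ and $T$ in this basis and applying the Cauchy–Schwarz inequality gives

$$(\mathbb E_1f)^2\le L_0\,\mathbb E_0f^2,\qquad(\mathbb E_1\langle T,v\rangle)^2\le L_1\,\mathbb E_0\|T\|^2,$$

where, with $(u',v')$ an independent copy of $(u,v)$,

$$L_j=\sum_{d=0}^D\frac{\beta^d}{d!}\,\mathbb E\langle u,u'\rangle^d\ \mathbb E\langle v,v'\rangle^{d+j}.$$

The products $u_iu_i'$ are centered, have variance one and are bounded by $1/\pi$. Hence, for $0<s<1$,

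$$\log\mathbb Ee^{\pm s\langle u,u'\rangle}\le\tfrac12ns^2e^{s/\pi},\qquad\log\mathbb Ee^{\pm sp\langle v,v'\rangle}=-\tfrac p2\log(1-s^2).$$

Apply $|x|^d\le(d/(es))^d(e^{sx}+e^{-sx})$ with $s=\sqrt{d/n}$ and $s=\sqrt{d/p}$, respectively. Uniformly in $1\le d\le D+1$,

$$\mathbb E|\langle u,u'\rangle|^d\le2\Big(\frac{(1+o(1))nd}e\Big)^{d/2},\qquad\mathbb E|\langle v,v'\rangle|^d\le2\Big(\frac{(1+o(1))d}{ep}\Big)^{d/2}.$$

We have $d!\ge(d/e)^d$ and $\beta\sqrt{n/p}=\lambda$. So the $d$-th terms of $L_0$ and $L_1$ are at most $4(\lambda+o(1))^d$ and $C\sqrt{(d+1)/p}\,(\lambda+o(1))^d$, respectively. Thus $L_0=O(1)$ and $L_1=O(p^{-1/2})$.

Put $t^2=\beta\pi/(1-\pi)\ge\lambda\pi\sqrt\gamma$. If $\mathbb E_0\|T\|^2>t^2$, there is nothing to prove. Otherwise

$$\mathbb E_1\|T-tv\|^2\ge t^2-2t\,\mathbb E_1\langle T,v\rangle\ge(1-o(1))t^2.$$

Since $\mathbb E_1\|\bar\theta-tv\|^2=\beta/n=o(t^2)$, the claim follows. $\square$

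Finally, the order of the lower bound follows from a conjecture that involves no sharp threshold (Brennan and Bresler, 2020, Conjecture 2.3).

**Hypothesis 2** (bipartite planted clique). *Let $p$ and $n$ be polynomially related, $K=o(\sqrt n)$ and $K'=o(\sqrt p)$. No polynomial-time test distinguishes, with vanishing error probabilities, a uniformly random binary $p\times n$ matrix from one in which a uniformly chosen $K'\times K$ submatrix has been filled with ones.*

**Theorem 4.** *Assume Hypothesis 2, $p\ge n^c$ and $\varepsilon\ge n^{-1/2}$. No polynomial-time estimator satisfies $\Delta(\hat\mu)=o(\varepsilon\sqrt\gamma/\log n)$.*

*Proof.* We use a variant of the Bernoulli rotations of Brennan and Bresler (2020), with an expander as the design matrix.

Suppose such an estimator exists. Choose $\delta\to0$ so slowly that $\delta\sqrt p\to\infty$ and $\Delta(\hat\mu)=o(\delta^2\varepsilon\sqrt\gamma/\log n)$. Put $K=\lfloor\delta\sqrt n\rfloor$, $K'=\lfloor\delta\sqrt p\rfloor$ and $D=\lfloor k/K\rfloor$.

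For $\tau=c/\sqrt{\log n}$, the Gaussian rejection kernel of Brennan et al. (2018) maps a fair bit to $\mathcal N(0,1)$ and the value one to $\mathcal N(\tau,1)$. It runs in polynomial time, with total variation error $O(n^{-3})$. Apply it to each entry of the input. Up to an error $o(1)$, we obtain a matrix $B$ equal to standard Gaussian noise plus, in the planted case, $\tau\mathbf 1_R\mathbf 1_F^\top$ with $|R|=K'$ and $|F|=K$.

There is an $n\times n$ matrix $M$ of nonnegative integers, with all row and column sums equal to $D$, such that

$$Q=\frac{M-Dn^{-1}\mathbf 1\mathbf 1^\top}{2\sqrt D}\quad\text{satisfies}\quad\|Q\|\le1.$$

It is the matrix of a bipartite Ramanujan multigraph (Marcus et al., 2018), and it can be found in polynomial time (Cohen, 2016). With a fresh standard Gaussian matrix $G$, put $Y=BQ+G(I_n-Q^\top Q)^{1/2}$. The noise in $Y$ is standard Gaussian.

In the null case, $Y$ follows (1) with $\bar\theta=0$. In the planted case, it follows (1) with $[\theta_1\dots\theta_n]=\tau\mathbf 1_R\mathbf 1_F^\top M/(2\sqrt D)$ and $\mu=-\bar\theta$. At most $DK\le k$ of these columns are nonzero, and

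$$\|\bar\theta\|^2=t^2:=\frac{\tau^2DK^2K'}{4n^2}\ge\frac{c\,\delta^2\varepsilon\sqrt\gamma}{\log n}.$$

By Lemma 3 and Markov's inequality, the test that rejects when $\|T(Y)\|>t/2$ has vanishing error probabilities. This contradicts Hypothesis 2. $\square$
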